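# The √d Threshold for Subgamma Averages in Every Norm, via Gaussian Coupling to Within One Summand

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Lee and Price showed that an average of $n$ subgamma vectors in $\mathbb R^d$ has the Euclidean norm of a Gaussian after a number of samples that does not grow with $d$. We ask what happens in other norms. Generic chaining needs $n\gtrsim d$, and no argument that sees only the 1-dimensional projections of the average can do better. We show that the true threshold is $\sqrt d$, up to logarithmic factors. For tails $e^{-t^\alpha}$ with $0<\alpha\le 2$, it is $d^{1-\alpha/2}$. The method gives a principle that needs only finite variance: if the largest summand is at most $\kappa$ times the Gaussian width in every norm, then the whole sum can be coupled to a Gaussian to within $\kappa\cdot\mathrm{polylog}(nd)$ times the width in every norm.

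## 1 Introduction

A mean-zero random vector $x\in\mathbb R^d$ is *$(\Sigma,C)$-subgamma* if
$$\mathbb E e^{\langle v,x\rangle}\le e^{v^\top\Sigma v/2}\qquad\text{whenever } |Cv|\le 1 .$$
Gupta, Lee and Price [GLP23] bounded the Euclidean norm of such a vector in their work on location estimation. An average $\bar x$ of $n$ independent copies is $(\Sigma/n,C/n)$-subgamma, so the terms of their bound that involve $C$ decay faster than the Gaussian terms. For $\Sigma=I$, $C=\beta I$ and constant failure probability, the Gaussian terms dominate once $n\gg\beta^2$, in any dimension.

Errors are often measured in other norms, such as an operator norm or the supremum over a class of linear statistics. For a norm $\|\cdot\|$ and $g\sim\mathcal N(0,I)$, put
$$w=\mathbb E\|\Sigma^{1/2}g\|,\qquad b=\sup_{|v|\le1}\|\Sigma^{1/2}v\| .$$
The Gaussian benchmark for $\|\bar x\|$ is $w/\sqrt n$. *How many samples does a subgamma average need to reach this benchmark in every norm?*

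**What projections can show.** Chaining with Bernstein's inequality reaches the benchmark, up to a constant, when $n\gtrsim\beta^2d$. Like [GLP23], it treats $\bar x$ as a single subgamma vector. For that class, order $d$ is the right answer (Theorem 1.4(c)). An improvement must use independence in a way that tail bounds on projections do not record.

**Our results.** Throughout, $x_1,\dots,x_n$ are i.i.d. copies of a mean-zero vector $x$, and $S=n\bar x$ is their sum.

**Theorem 1.1 (Subgamma averages in every norm).** *Let $x$ be $(\Sigma,C)$-subgamma with $C^\top C\preceq\beta^2\Sigma$ and $\beta\ge1$. For every norm, with probability at least $1-\delta$,*
$$\|\bar x\|\le\frac{w+b\sqrt{2\log(4/\delta)}}{\sqrt n}+O\!\left(\frac{\beta\, d^{1/4}\log^{28}(3nd/\delta)}{n}\right)w .$$

The first term is the Gaussian tail bound with its sharp constants. It dominates once $n\gg\beta^2\sqrt d$, up to logarithms. The theorem comes from a coupling, which also gives lower bounds on the norm and covers other tails.

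**Theorem 1.2 (Coupling).** *Let $x$ have covariance $\Sigma$. Suppose that $\mathbb E\exp(|\langle v,x\rangle/\beta|^\alpha)\le4$ whenever $v^\top\Sigma v=1$, where $0<\alpha\le2$ and $\beta\ge1$. For $\delta\in(0,1)$ let*
$$\Lambda=c_\alpha\,\beta\, d^{1/2-\alpha/4}\log^{27+1/\alpha}(3nd/\delta),$$
*with $c_\alpha$ depending only on $\alpha$. There is a coupling of $S$ with $G\sim\mathcal N(0,n\Sigma)$ under which every norm satisfies*
$$(\mathbb E\|S-G\|^2)^{1/2}\le\Lambda w\qquad\text{and}\qquad\mathbb P[\|S-G\|>\Lambda w]\le\delta .$$

The underlying principle needs no tail assumption. Let $\kappa_n$ be the smallest number such that
$$\Big(\mathbb E\max_{i\le n}\|x_i\|^2\Big)^{1/2}\le\kappa_n\, w\qquad\text{for every norm.}$$

**Theorem 1.3 (Coupling to within one summand).** *For every mean-zero $x$ with covariance $\Sigma$, there is a coupling of $S$ with $G\sim\mathcal N(0,n\Sigma)$ under which every norm satisfies*
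$$(\mathbb E\|S-G\|^2)^{1/2}\lesssim\kappa_n\log^{27}(3nd)\,w .$$
*Conversely, if for each norm some coupling has $(\mathbb E\|S-G\|^2)^{1/2}\le\sqrt n\,w$, then $\kappa_n\le6\sqrt n$.*

This is a Lindeberg–Feller criterion for norms. Up to logarithms, a sum is close to Gaussian in every norm exactly when its largest summand is negligible in every norm.

The powers of $d$ above are optimal.

**Theorem 1.4 (Lower bounds).** *In each part the random vector has mean zero and identity covariance, and $w=\mathbb E\|g\|$.*

*(a) Let $d=m(m+1)/2$ with $m\ge2$, and let $\beta\ge1$. There are a $(4I,3\beta I)$-subgamma $x$ and a norm such that, for every $n\ge\beta^2$ and every coupling with $G\sim\mathcal N(0,nI)$,*
$$\mathbb E\|S\|\gtrsim\beta d^{1/4}w,\qquad(\mathbb E\|S-G\|^2)^{1/2}\gtrsim\beta d^{1/4}w .$$

*(b) For $0<\alpha<2$ and large $d$, there are an $x$ as in Theorem 1.2 with $\beta=O_\alpha(1)$ and a norm such that $\mathbb E\|S\|\gtrsim d^{1/2-\alpha/4}w/\sqrt{\log d}$ for every $n$.*

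*(c) For $n\le d/100$, there are a $(2I,I/\sqrt n)$-subgamma vector $X$ and a norm such that $\|X\|\gtrsim(d/n)^{1/4}w/\sqrt{\log(d/n)}$ almost surely.*

The parameters in (c) are those of $S/\sqrt n$ for $(2I,I)$-subgamma summands. So between $n\approx\sqrt d$ and $n\approx d$, an average behaves strictly better than a general vector with the same parameters.

Truncation turns a subgamma vector into a subgaussian one with constant $K\approx d^{1/4}$. The difficulty is that the coupling error must then be *linear* in $K$, since an error of $K^2$ would already require $n\gg d$. The main step is Theorem 4.1. It shows that a sum of $K^2$ such vectors is, after a negligible correction, almost as subgaussian as one of them.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms. The symbol $\lesssim$ hides absolute constants. By a linear change of variables on the range of $\Sigma$, we assume $\Sigma=I$.

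For a mean-zero random vector $z$, let $\|z\|_2=(\mathbb E|z|^2)^{1/2}$. Let $\|z\|_\psi$ be the least $K$ with $\mathbb Ee^{\langle v,z\rangle}\le e^{K^2|v|^2/2}$ for all $v$. We fix $N\ge c_0nd$, where $c_0$ is a large absolute constant, and set $\ell=\log N$. Define
$$[z]=\inf\big\{\|u\|_\psi+N\|z-u\|_2\big\},$$
where $u$ ranges over mean-zero vectors defined jointly with $z$. This is a norm. It depends only on the law of $z$, does not increase under conditional expectation, and satisfies $\|z\|_2/\sqrt d\le[z]\le N\|z\|_2$.

Finally, $p(z)=[z_1+\dots+z_n]$, where the $z_i$ are i.i.d. copies of $z$. This is also a norm that does not increase under conditional expectation.

## 2 Related work

For the Euclidean norm, [HKZ12] treats subgaussian vectors, and [GLP23, Spo23] treat exponential moment conditions. For general norms, the standard tool is chaining with mixed tails [Tal21, Dir15]. Its second term is a $\gamma_1$ functional, which can be of order $\sqrt d\,w$. Mendelson [Men16] obtains the Gaussian width under weak moment assumptions for norms with coordinate symmetries.

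Talagrand's comparison theorem and its convex-order form [vH25, KC26b] give $\mathbb E\|S\|\lesssim K\sqrt n\,w$ for $K$-subgaussian summands. Theorem 5.1 replaces the product $K\sqrt n$ by the sum $\sqrt n+K\,\mathrm{polylog}(nd)$. Dimensional obstructions to convex-order comparison under Bernstein conditions are studied in [KC26a].

Euclidean couplings under boundedness or fourth-moment assumptions [Zha18, EMZ20, Bon20, FSWW26] have error of order $d$ for the unnormalized sum. This is small relative to $|S|$ only when $n\gg d$. For subgamma summands, Theorem 1.2 improves the error to $d^{3/4}$, up to logarithms. Better rates were known under structural assumptions such as a Poincaré inequality [CFP19].

We use several existing ideas.

- The martingale coupling with strongly log-concave conditional laws in Lemma 3.1 is an idea we associate with Hua, Song and Tudose [HST26].
- Completing a martingale to a Gaussian is due to Maurey; see [EL14, EMZ20].
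- A walk that keeps its state exactly Gaussian appears in [LSS22].
- Lemma A.3 is Pisier's argument for the $K$-convexity constant [Pis89].
- Lemma A.4 is an optimality condition from rate–distortion theory, in the spirit of the decompositions in [Eld20].
- Pairing martingale increments scale by scale through mutual information is also the method of [KC26b].

## 3 Trading summands for Gaussian increments

We first show that, in the presence of a Gaussian vector, a subgaussian summand can be exchanged for a Gaussian increment with random covariance. The exchange returns a Gaussian vector with the same law, which can be used again.

Call a finitely valued pair $(\omega,y)$ a *$K$-layer* if, conditionally on each value of $\omega$, the vector $y$ has mean zero and $\|y\|_\psi\le K$. A constant $\omega$ is allowed. Let $P_\epsilon f(z)=\mathbb Ef(\epsilon z+\sqrt{1-\epsilon^2}\,g)$, and let $c_*$ be the constant of Fact A.1.

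**Lemma 3.1 (Exchange).** *Let $(\omega,y)$ be a $K$-layer, let $\tau=2c_*K$, and let $\sigma\ge\tau$. There are random vectors $Z,Z',h$ and a random matrix $B$ such that $Z+y=Z'+B^{1/2}h$ and:*

1. *$Z\sim\mathcal N(0,\sigma^2I)$ is independent of $(\omega,y)$, and $Z'\sim\mathcal N(0,\sigma^2I)$ is independent of $\omega$;*
2. *$h\sim\mathcal N(0,I)$ is independent of $(\omega,y,Z',B)$;*
3. *$0\preceq B\preceq\tau^2I$ and $\mathbb E[B\mid Z']=P_{\tau/\sigma}f(Z'/\sigma)$, where $0\preceq f\preceq\tau^2I$ and $\mathbb Ef(g)=\operatorname{Cov}y$.*

*Proof.* Rescale so that $\tau=1$, and work conditionally on $\omega$. Let $y$ take the distinct values $a_j$ with probabilities $p_j>0$.

**A martingale coupling.** Consider
$$\Psi(s,\lambda)=\mathbb E\log\sum_jp_je^{s_j+\langle\lambda_j,g\rangle}-\sum_jp_j\big(s_j+\langle\lambda_j,a_j\rangle\big).$$
A common shift of the $s_j$ or of the $\lambda_j$ leaves $\Psi$ unchanged, so assume $\sum p_js_j=0$ and $\sum p_j\lambda_j=0$. Then $F(z)=\max_j(s_j+\langle\lambda_j,z\rangle)$ is nonnegative, and $\mathbb EF(g)>0$ unless $(s,\lambda)=0$. By Fact A.1,
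$$\sum_jp_j(s_j+\langle\lambda_j,a_j\rangle)=\tfrac12\sum_jp_j(s_j+\langle\lambda_j,2a_j\rangle)\le\tfrac12\mathbb EF(2y)\le\tfrac12\mathbb EF(g).$$
Hence $\Psi\ge\frac12\mathbb EF(g)+\log\min_jp_j$, and $\Psi$ attains its minimum.

At a minimizer, draw $y=a_j$ given $g$ with probability proportional to $p_je^{s_j+\langle\lambda_j,g\rangle}$. The stationarity equations say that $y$ has the required law and that $\mathbb E[g\mid y]=y$. Given $y$, the law of $g$ has a log-concave density with respect to $\mathcal N(0,I)$.

**Completing to a Gaussian.** By Caffarelli's contraction theorem [Caf00], such a law is a 1-Lipschitz image of $\mathcal N(0,I)$. We can therefore write $g-y=T_y(W_1)$, where $T_y$ is 1-Lipschitz and $W$ is a Brownian motion independent of $y$. Since $\mathbb E[g-y\mid y]=0$, Itô's formula gives $g-y=\int_0^1\Gamma_t\,dW_t$ with $\|\Gamma_t\|_{\rm op}\le1$.

Put $B=I-\int_0^1\Gamma_t\Gamma_t^\top dt$, and take fresh standard Gaussians $h,g'$. The exponential martingale gives
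$$\mathbb E\big[e^{\langle v,\,g-y+B^{1/2}h\rangle}\mid y\big]=e^{|v|^2/2}.$$
So $Z'=g+\sqrt{\sigma^2-1}\,g'$ and $Z=Z'-y+B^{1/2}h$ satisfy 1 and 2.

Now average over $\omega$ and set $f(g)=\mathbb E[B\mid g]$. Then 3 holds, because $\mathbb EB=I-\operatorname{Cov}(g-y)=\operatorname{Cov}y$. ∎

**The chain.** Take i.i.d. copies $(\omega_i,y_i)$ and an independent $Z_0\sim\mathcal N(0,\sigma^2I)$. For $i=1,\dots,n$, draw $(Z_i,B_i,h_i)$ from the conditional law of $(Z',B,h)$ given $(Z,\omega,y)=(Z_{i-1},\omega_i,y_i)$, using fresh randomness. By induction, $Z_i\sim\mathcal N(0,\sigma^2I)$ is independent of $(\omega_1,\dots,\omega_n,y_{i+1},\dots,y_n)$. Thus each step has the joint law of Lemma 3.1, and
$$Z_0+\sum_iy_i=Z_n+\sum_iB_i^{1/2}h_i.\tag{1}$$
We use two properties of this chain.

- **(R)** Reveal the variables in the order $Z_n,B_n,h_n,Z_{n-1},B_{n-1},h_{n-1},\dots$. Then $h_i$ is independent of everything revealed before it, and the conditional mean of $B_i$ is $\bar B_i=P_{\tau/\sigma}f(Z_i/\sigma)$. This holds because the steps after $i$ depend on step $i$ only through $Z_i$.
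- **(C)** The vector $h_i$ is independent of $(Z_i,B_i,\omega_1,\dots,\omega_n)$. This holds because, given all the $\omega$'s, step $i$ has the law constructed for $\omega_i$.

## 4 The subgaussian norm of a sum

**Theorem 4.1.** *If $\|x\|_\psi\le K$ and $\operatorname{Cov}x\preceq I$, then $[S]\lesssim\ell^8(\sqrt n+K)$.*

The idea is as follows. In (1), the matrices $\bar B_i$ are close to their mean in trace norm. They may still have large eigenvalues, and removing these leaves an error that is small only in $L^2$ (Lemma 4.2). To make the error small in the subgaussian norm, we test it against an arbitrary vector $\phi$ and cut $x$ into layers adapted to $\phi$. Within each layer an $L^2$ bound is enough. This halves $K$ (Lemma 4.3), and we iterate.

**Lemma 4.2 (One layer).** *Let $(\omega,y)$ be a $K$-layer with $K\le N$ and $\operatorname{Cov}y\preceq I$, and let $0<\theta<1$. There is a function $r=r(\omega,y)$ with*
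$$\mathbb E[r\mid\omega]=0,\qquad\operatorname{Cov}r\preceq\operatorname{Cov}y,\qquad\|r\|_2\le\theta\|y\|_2,\qquad p(y-r)\lesssim\ell^2\Big(\sqrt n+\frac{K\ell^2}{\theta^2}\Big).$$

*Proof.* If $\|y\|_2\le1/N$, take $r=0$. Otherwise run the chain with $\epsilon=\tau/\sigma=c\theta^2/\ell^2$, for a small absolute constant $c$.

**Removing large eigenvalues.** Apply Lemma A.3 to the operators $P_\rho$ on matrix-valued functions, with the norm $\mathbb E\|f\|_{\rm tr}+N^{-6}(\mathbb E\|f\|_F^2)^{1/2}$. Our $f$ is positive semidefinite, so its norm is at most $\|y\|_2^2+N^{-6}\tau^2\sqrt d\le2\|y\|_2^2$. For small $c$ this gives
$$\mathbb E\|\bar B_i-\operatorname{Cov}y\|_{\rm tr}\le\tfrac12\theta^2\|y\|_2^2 .$$
Let $\Pi_i$ project onto the eigenvectors of $\bar B_i$ with eigenvalue above 2. Since $\operatorname{Cov}y\preceq I$, we have $\operatorname{Tr}(\Pi_i\bar B_i)\le2\operatorname{Tr}\big(\Pi_i(\bar B_i-\operatorname{Cov}y)\big)$. Put
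$$R=\sum_i\Pi_iB_i^{1/2}h_i,\qquad M=\sum_i(I-\Pi_i)B_i^{1/2}h_i .$$
By (R), $\operatorname{Cov}R=\sum_i\mathbb E[\Pi_i\bar B_i]$. Together with (C), this gives
$$\operatorname{Cov}R\preceq n\operatorname{Cov}y,\qquad\|R\|_2^2\le n\theta^2\|y\|_2^2,\qquad\mathbb E[R\mid\omega_1,\dots,\omega_n]=0.\tag{2}$$

**Bounding the rest.** The matrices $(I-\Pi_i)B_i(I-\Pi_i)$ lie between $0$ and $\tau^2I$, and their conditional means are at most $2I$. Apply Fact A.6 with $a=\tau^2$ and $v=2n\tau^2$. Their sum is at most $qI$ with $q\lesssim n+\tau^2\ell$, except with probability $N^{-9}$. Lemma A.5 then gives $[M]\le\sqrt q+1$. By (1),
$$\Big[\sum_iy_i-R\Big]\le2\sigma+[M]\lesssim\sqrt n+K\ell^2/\theta^2 .$$

**Returning to an i.i.d. sum.** Write $\zeta_i=(\omega_i,y_i)$ and $r_i(\zeta_i)=\mathbb E[R\mid\zeta_i]$. The degree-one Hoeffding component of $\mathbb E[\sum_iy_i-R\mid\zeta_1,\dots,\zeta_n]$ is $\sum_i(y_i-r_i(\zeta_i))$.

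Consider the operator that resamples each $\zeta_i$ with probability $1-\rho$ and then averages. It multiplies degree $k$ by $\rho^k$ and contracts $[\cdot]$. By Lemma A.3, passing to degree one therefore costs a factor $O(\ell^2)$.

Averaging over permutations of the $\zeta_i$ replaces each $r_i$ by $r=\frac1n\sum_ir_i$ and does not increase $[\cdot]$. This proves the bound on $p(y-r)$. The other claims follow from (2) and from $n\operatorname{Cov}r\preceq\sum_i\operatorname{Cov}r_i\preceq\operatorname{Cov}R$. ∎

**Lemma 4.3 (Halving).** *Let $x$ be finitely valued, with $\operatorname{Cov}x\preceq I$ and $\|x\|_\psi\le K$, where $1\le K\le\sqrt n$. There is a mean-zero function $x'$ of $x$ with*
$$\|x'\|_\psi\le K/2,\qquad\operatorname{Cov}x'\preceq I,\qquad p(x-x')\le c_1\ell^3(\sqrt n+K\ell^5),$$
*where $c_1$ is an absolute constant.*

*Proof.* The mean-zero functions $x'$ satisfying the last two conditions form a nonempty compact convex set $\mathcal R$. Suppose that it misses the ball $\{\|x'\|_\psi\le K/2\}$. By separation, there is a mean-zero function $\phi$ of $x$ such that
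$$\mathbb E\langle u,\phi\rangle\le\|u\|_\psi\ \text{ for all }u,\qquad\mathbb E\langle x',\phi\rangle>K/2\ \text{ for all }x'\in\mathcal R.\tag{3}$$
By conditioning on $x$, the first inequality extends to any $u$ defined jointly with $x$.

**Building the layers.** Set $J=\lceil3\log_2N\rceil$, $A=128J$, $\theta=1/(64J)$ and $\rho_j=2^{-j}$. Choose $j_0\le-J$ with $\|\phi\|_\psi\le\rho_{j_0}$. Starting from the trivial field $\mathcal F_{j_0}$, we build finite fields $\mathcal F_j\subset\mathcal F_j'\subset\mathcal F_{j+1}$ by applying Lemma A.4 on each atom:

- $\mathcal F_j'$ refines $\mathcal F_j$ so that $x$ is conditionally $AK$-subgaussian about its mean;
- $\mathcal F_{j+1}$ refines $\mathcal F'_j$ so that $\phi$ is conditionally $\rho_{j+1}$-subgaussian about its mean.

Let $I_j$ and $I_j'$ be the mutual informations of $x$ with $\mathcal F_j$ and $\mathcal F_j'$. Put
$$u_j=\mathbb E[x\mid\mathcal F_j']-\mathbb E[x\mid\mathcal F_j],\qquad y_j=\mathbb E[x\mid\mathcal F_{j+1}]-\mathbb E[x\mid\mathcal F_j'].$$

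**Bounding the information.** Taking $u=\phi-\mathbb E[\phi\mid\mathcal F_j]$ in (3) gives
$$\|\phi-\mathbb E[\phi\mid\mathcal F'_j]\|_2^2\le\|\phi-\mathbb E[\phi\mid\mathcal F_j]\|_2^2\le\rho_j.\tag{4}$$
Lemma A.4(b) and the chain rule then give $I_{j+1}-I_j'\le\rho_j/(2\rho_{j+1}^2)=2/\rho_j$. The two parts of the same lemma give
$$2A^2K^2(I_j'-I_j)\le\|u_j\|_2^2\le\|\mathbb E[x\mid\mathcal F_j']\|_2^2\le2K^2I_j'.\tag{5}$$
In particular $I_j'\le\frac43I_j$. By induction, $I_j\le3/\rho_j$ and $I_j'\le4/\rho_j$.

**The increments $u_j$.** Apply Lemma A.4(a) to $\phi$ on each atom of $\mathcal F_j$, and use (5):
$$\mathbb E\langle u_j,\phi\rangle\le\|u_j\|_2\,\big\|\mathbb E[\phi\mid\mathcal F_j']-\mathbb E[\phi\mid\mathcal F_j]\big\|_2\le\sqrt{2K^2I_j'}\,\sqrt{2\rho_j^2I_j'/A^2}\le\frac{8K}A .$$

**The increments $y_j$.** The atom of $\mathcal F_j'$ and the vector $y_j$ form an $AK$-layer, and $AK\le N$. Moreover $\operatorname{Cov}y_j\preceq I$ and $\|y_j\|_2^2\le2K^2I_{j+1}\le12K^2/\rho_j$. Let $r_j$ be given by Lemma 4.2. It is $\mathcal F_{j+1}$-measurable and has mean zero given $\mathcal F'_j$. By (4),
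$$\mathbb E\langle r_j,\phi\rangle\le\theta\|y_j\|_2\sqrt{\rho_j}\le4\theta K .$$

**Final bound.** Define
$$\tilde x=\sum_{j=-J}^{J-1}(u_j+r_j)+\big(x-\mathbb E[x\mid\mathcal F_J]\big).$$
The terms are martingale differences and $\operatorname{Cov}r_j\preceq\operatorname{Cov}y_j$. Hence $\operatorname{Cov}\tilde x\preceq\operatorname{Cov}x\preceq I$. Next,
$$x-\tilde x=\mathbb E[x\mid\mathcal F_{-J}]+\sum_{j=-J}^{J-1}(y_j-r_j).$$
The first term has $p$-norm at most $N\sqrt{2nK^2I_{-J}}\le3K$. By Lemma 4.2, the sum has $p$-norm $O(\ell^3(\sqrt n+K\ell^5))$. So $x'=\mathbb E[\tilde x\mid x]$ lies in $\mathcal R$ if $c_1$ is large enough. However,
$$\mathbb E\langle x',\phi\rangle=\mathbb E\langle\tilde x,\phi\rangle\le2J\Big(\frac8A+4\theta\Big)K+\sqrt{d\rho_J}\le\frac K4+\frac1N<\frac K2,$$
which contradicts (3). ∎

*Proof of Theorem 4.1.* The vector $x$ is an $L^2$ limit of finitely valued conditional expectations of itself, so we may assume it is finitely valued. If $K>\sqrt n$, replace $x$ by $x\sqrt n/K$. Thus we may also assume $K\le\sqrt n$.

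Apply Lemma 4.3 repeatedly until the subgaussian bound falls below 1. This takes $O(\ell)$ steps, and the final vector has $p$-norm at most $\sqrt n$. Summing the costs gives $p(x)\lesssim\ell^4\sqrt n+\ell^8K$. ∎

## 5 Gaussian coupling

**Theorem 5.1.** *Let $y_1,\dots,y_n$ be i.i.d. with $\|y_i\|_\psi\le K$ and $(1-K^2/n)I\preceq\operatorname{Cov}y_i\preceq I$. There is a coupling with $G\sim\mathcal N(0,nI)$ such that $[\sum_iy_i-G]\lesssim K\ell^{27}$.*

We first prove a version with cubic dependence on the subgaussian constant. We then apply it to blocks of about $K^2$ summands, whose constant is polylogarithmic by Theorem 4.1.

**Lemma 5.2.** *Let $y_1,\dots,y_n$ be i.i.d. and finitely valued, with identity covariance and $\|y_i\|_\psi\le L\le N$. There is a coupling with $G\sim\mathcal N(0,nI)$ such that $[\sum_iy_i-G]\lesssim L^3\ell^3$.*

*Proof.* Let $\tau=2c_*L$ and $\Delta=c_2\tau^3\ell^2$, for a large absolute constant $c_2$.

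**Absorbing a batch.** Let $\Delta^2\le s\le\Delta^2+n$ and $k\le\min(s,n)$. Suppose $V\sim\mathcal N(0,2sI)$ is independent of $y_1,\dots,y_k$. We construct $V'\sim\mathcal N(0,(2s+k)I)$ with
$$\Big[V+\sum_{i\le k}y_i-V'\Big]\le\Delta+1.\tag{6}$$

Split $V=Z_0+\sqrt s\,g$ into two independent $\mathcal N(0,sI)$ vectors. Run the chain from $Z_0$ for $k$ steps, with $\sigma=\sqrt s$. Put $M=\sum_iB_i^{1/2}h_i$ and $Q=\sum_iB_i$.

Apply Lemma A.3 to $P_\rho$ with the norm
$$\inf_{f=f_1+f_2}\Big\{\operatorname{ess\,sup}\|f_1\|_{\rm op}+N^{11}(\mathbb E\|f_2\|_F^2)^{1/2}\Big\}.$$
Our $f$ has norm at most $\tau^2$. By Chebyshev's inequality, $\|\bar B_i-I\|_{\rm op}\lesssim\tau^3\ell^2/\sqrt s$ except with probability $N^{-22}$. Fact A.6 gives $\|Q-\sum_i\bar B_i\|_{\rm op}\lesssim\tau^2(\sqrt{k\ell}+\ell)$ with the same failure probability. Hence the event
$$\mathcal E=\{\|Q-kI\|_{\rm op}\le\Delta\sqrt s\}$$
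has probability at least $1-N^{-20}$.

Apply Lemma A.5 with $q=s+k$, and set
$$V'=Z_k+M^*+(qI-Q^*)^{1/2}g .$$
By (R) and that lemma, $V'$ has the required law. By (1),
$$V+\sum_{i\le k}y_i-V'=(M-M^*)+Dg,\qquad D=\sqrt s\,I-(qI-Q^*)^{1/2}.$$
On $\mathcal E$ we have $Q^*=Q$ and $\|D\|_{\rm op}\le\Delta$. Since $g$ is independent of the chain, $\|1_{\mathcal E}Dg\|_\psi\le\Delta$. The vectors $M-M^*$ and $1_{\mathcal E^c}Dg$ have squared $L^2$ norms at most $kd\tau^2N^{-20}$ and $sdN^{-20}$. As $s\le N^8$, this proves (6).

**Iterating.** Start from an independent $V_0\sim\mathcal N(0,2\Delta^2I)$. At each stage absorb $\lfloor s\rfloor$ new summands, or all that remain. The variance grows geometrically, so there are $O(\ell)$ stages. We obtain $V_*\sim\mathcal N(0,(2\Delta^2+n)I)$ with $[V_0+\sum_iy_i-V_*]\lesssim\Delta\ell$. Dropping $V_0$ and rescaling $V_*$ to variance $n$ each cost $O(\Delta)$. ∎

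*Proof of Theorem 5.1.* If $K^2\ge n/2$, Theorem 4.1 shows that an independent $G$ works. Otherwise the covariance bound forces $K^2\ge1/2$. Let $m=\lceil K^2\rceil\le2K^2$ and $k=\lfloor n/m\rfloor$. Form $k$ blocks of size $m$, and let $z_j$ be the $j$th block sum divided by $\sqrt m$.

Use Theorem 4.1 with $N^2$ in place of $N$. It gives i.i.d. decompositions $z_j=u_j+e_j$ with $\|u_j\|_\psi\le L$ and $\|e_j\|_2\le L/N^2$, where $L\lesssim\ell^8$. By conditioning on a fine finite partition, we may take $u_j$ to be a finitely valued function of $z_j$.

The matrix $H=(\operatorname{Cov}u_j)^{1/2}$ satisfies $\|H-I\|_{\rm op}\le K^2/n+L/N^2\le3/4$. So Lemma 5.2 applies to the vectors $H^{-1}u_j$ and gives $\tilde G\sim\mathcal N(0,kI)$. With $G=\sqrt{n/k}\,\tilde G$,
$$\sum_iy_i-G=\sum_{i>mk}y_i+\sqrt m\sum_je_j+\sqrt m\,H\Big(\sum_jH^{-1}u_j-\tilde G\Big)+\big(\sqrt m\,H-\sqrt{n/k}\,I\big)\tilde G .$$
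In the norm $[\cdot]$, the first term is $O(K\ell^8)$ by Theorem 4.1. The second is at most $L$, and the third is $O(KL^3\ell^3)=O(K\ell^{27})$. The last is at most $\sqrt n\,\|H-I\|_{\rm op}+\sqrt m=O(K)$. ∎

## 6 Subgamma and heavier tails

Both coupling theorems use the same truncation. Let $x$ have identity covariance. Given an event $\mathcal E$, put $z=x1_{\mathcal E^c}$ and $y=x-(z-\mathbb Ez)$, so that $y$ is the centered version of $x1_{\mathcal E}$. Then
$$I-2\,\mathbb Ezz^\top\preceq\operatorname{Cov}y\preceq I.\tag{7}$$
We also use the standard equivalence of the tail, Orlicz and moment generating function definitions of subgaussianity.

*Proof of Theorem 1.2.* Take $N=c_0nd/\delta$, $R=\beta\sqrt d\,(8\ell)^{1/\alpha}$ and $\mathcal E=\{|x|\le R\}$. A union bound over coordinates gives $\mathbb P(\mathcal E^c)\le N^{-6}$. By Cauchy–Schwarz, $n\,\mathbb E|z|^2=O_\alpha(\beta^2N^{-2})$.

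For unit $v$ we have $\langle v,x\rangle^21_{\mathcal E}\le R^{2-\alpha}|\langle v,x\rangle|^\alpha$. Hence $\|y\|_\psi^2\lesssim R^{2-\alpha}\beta^\alpha$. By (7), Theorem 5.1 applies with
$$K=O_\alpha\big(\beta d^{1/2-\alpha/4}\ell^{1/\alpha-1/2}\big).$$
Since $[\sum_i(z_i-\mathbb Ez)]=O_\alpha(\beta)$, we get $[S-G]\lesssim K\ell^{27}$. Lemma A.2 finishes the proof. ∎

*Proof of Theorem 1.1.* The subgamma condition implies $\operatorname{Cov}x\preceq I$. Add an independent $\mathcal N(0,I-\operatorname{Cov}x)$ vector to each $x_i$, and call the new sum $S'$. The new summands have identity covariance, and their moment generating function is at most $e^{|v|^2}$ for $|v|\le1/\beta$. So Theorem 1.2 applies to them with $\alpha=1$, scale $2\beta$ and failure probability $\delta/4$.

Gaussian concentration gives $\|G\|\le\sqrt n\,(w+b\sqrt{2\log(4/\delta)})$ except with probability $\delta/4$. Finally, the added noise is symmetric, so $\mathbb P[\|S\|>t]\le2\,\mathbb P[\|S'\|>t]$. ∎

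*Proof of Theorem 1.3.* By continuity, the inequality defining $\kappa_n$ holds for seminorms as well.

**Choosing the event.** Let $\mathcal A$ be the convex hull of the functions $e^{-|v|^2/2}\cosh\langle v,\cdot\rangle$. Each $F\in\mathcal A$ is even and convex, with $\mathbb EF(g)=1$. The set $\{F\le4\}$ thus has Gaussian measure at least $3/4$, and by Borell's lemma its gauge has $w\le c_3$ for an absolute constant $c_3$.

Put $a=2c_3\kappa_n$. Chebyshev's inequality gives $\mathbb P[\max_iF(x_i/a)>4]\le1/4$. Hence $\mathbb P[F(x/a)>4]\le1/(2n)$.

Fix a ball containing $x$ with probability at least $1-1/(2n)$. Let $\Theta$ be the set of $[0,1]$-valued functions $\vartheta$ supported in this ball with $\mathbb E\vartheta(x)\ge1-1/n$. It is convex and weak-* compact. We have shown that each $F\in\mathcal A$ admits a $\vartheta\in\Theta$ with $\mathbb E[\vartheta(x)F(x/a)]\le4$. By the minimax theorem, one $\vartheta$ works for all $F$.

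Let $\mathcal E$ have conditional probability $\vartheta(x)$ given $x$. Then $\mathbb P(\mathcal E^c)\le1/n$, and $\mathbb E[1_{\mathcal E}\cosh\langle v,x/a\rangle]\le4e^{|v|^2/2}$ for all $v$. Therefore $\|y\|_\psi\lesssim\kappa_n$.

**The discarded summands.** Consider the $n$ disjoint events on which exactly one $\mathcal E_i$ fails. For every seminorm they give
$$n\,\mathbb E\|z\|^2\le e\,\mathbb E\max_i\|x_i\|^2\le e\kappa_n^2w^2 .$$
In particular $n\,\mathbb Ezz^\top\preceq e\kappa_n^2I$. By (7), Theorem 5.1 applies to the $y_i$ with $K\lesssim\kappa_n$ and $N=c_0nd$. Moreover $(\mathbb E\|z\|)^2\le\mathbb E\|z\|^2/n$, so
$$\mathbb E\Big(\sum_i\|z_i\|\Big)^2\le2n\,\mathbb E\|z\|^2\lesssim\kappa_n^2w^2 .$$
Lemma A.2 and the triangle inequality give the upper bound.

**The converse.** With independent signs $\varepsilon_i$, Jensen's inequality and symmetrization give
$$\mathbb E\max_i\|x_i\|^2\le\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\le4\,\mathbb E\|S\|^2 .$$
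The claim follows because $(\mathbb E\|G\|^2)^{1/2}\le2\sqrt n\,w$. ∎

**Smoothed scores.** The subgamma vectors used in [GLP23] are far from the worst case. Let $s_R$ and $\mathcal I_R$ be the score and Fisher information of a law smoothed by $\mathcal N(0,r^2I)$. The score is a conditional expectation of an $\mathcal N(0,I/r^2)$ vector. So $\mathcal I_R^{-1/2}s_R$ satisfies Theorem 5.1 with $K^2=\|\mathcal I_R^{-1}\|_{\rm op}/r^2$. At the true location, the empirical mean of $\mathcal I_R^{-1}s_R$ is therefore close to $\mathcal N(0,\mathcal I_R^{-1}/n)$ in every norm once $n\gg K^2\,\mathrm{polylog}(nd)$. This controls the stochastic term of their estimator; it does not address the error of the initial estimate.

## 7 Lower bounds

*Proof of Theorem 1.4.* **Part (a).** Identify $\mathbb R^d$ with the symmetric $m\times m$ matrices under the Frobenius inner product, and use the operator norm. Then $w\le2\sqrt m$. Let
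$$x=\beta\,\xi\,(hh^\top-I)/\sqrt2,$$
where $h\sim\mathcal N(0,I_m)$ and $\xi\sim\mathrm{Bernoulli}(\beta^{-2})$ are independent. This vector has identity covariance. Recall that $\mathbb Ee^{t(h_1^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. So for $\|V\|_F\le1/(3\beta)$,
$$\mathbb Ee^{\langle V,x\rangle}\le1+\beta^{-2}\big(e^{\beta^2\|V\|_F^2}-1\big)\le e^{2\|V\|_F^2}.$$

For $n\ge\beta^2$, some $\xi_i$ equals 1 with probability at least $1-1/e$. Jensen's inequality gives $\mathbb E\|S\|\gtrsim\beta m\gtrsim\beta d^{1/4}w$. Since $\mathbb E\|G\|\le2\sqrt{nm}$, this also proves the coupling bound when $n\le c\beta^2m$, for a small constant $c$.

For larger $n$, standard bounds on Wishart and Gaussian matrices give $\mathbb E(\|S\|+\|G\|)^4\lesssim(nm)^2$. We have $\mathbb E\operatorname{Tr}G^3=0$, while $\mathbb E\operatorname{Tr}S^3=n\,\mathbb E\operatorname{Tr}x^3\ge n\beta m^3/\sqrt8$. Also,
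$$|\operatorname{Tr}S^3-\operatorname{Tr}G^3|\le3m\,\|S-G\|\,(\|S\|+\|G\|)^2 .$$
Cauchy–Schwarz now gives $(\mathbb E\|S-G\|^2)^{1/2}\gtrsim\beta m$.

**A law with small support.** Let $2\le k\le d$. By Carathéodory's theorem there is a $k$-wise independent uniform sign vector $X\in\{\pm1\}^d$ whose support $T$ has at most $(ed/k)^k$ points. For the norm $\|z\|=\max_{t\in T}|\langle t,z\rangle|$,
$$\|X\|=d,\qquad w\le\sqrt{2d\log(2|T|)}\lesssim\sqrt{dk\log(ed/k)}.\tag{8}$$

**Part (b).** Take $k=2\lceil d^{\alpha/2}\rceil$ and $x=X$. For unit $v$, the $L^q$ norm of $\langle v,X\rangle$ is $O(\sqrt q)$ when $q\le k$. When $q>k$, it is at most $\sqrt d\le q^{1/\alpha}$. This gives the tail hypothesis with $\beta=O_\alpha(1)$. By Jensen's inequality $\mathbb E\|S\|\ge d$, and (8) applies.

**Part (c).** Take $k=2\lceil4\sqrt{nd}\rceil\le d$. If $|v|\le\sqrt n$, then $|\langle v,X\rangle|\le k/8$. Moments up to order $k$ agree with those of independent signs, so
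$$\mathbb Ee^{\langle v,X\rangle}\le e^{|v|^2/2}+|v|^2\sum_{j>k}\frac{(k/8)^{j-2}}{j!}\le e^{|v|^2/2}+\frac{|v|^2}2\le e^{|v|^2}.$$
Thus $X$ is $(2I,I/\sqrt n)$-subgamma, and (8) gives the claim. ∎

## 8 Conclusion and Future Work

Up to logarithms, subgamma averages become Gaussian in every norm at $n\approx\sqrt d$, although their projections certify this only at $n\approx d$. For an arbitrary law with finite covariance, the only obstruction is a single summand that is large in some norm.

Our logarithmic factors are large and certainly not optimal. We do not know whether the subgamma threshold is $\Theta(\beta^2\sqrt d)$ with no logarithms at all. It would also be useful to allow summands with different covariances, and to construct the coupling efficiently.

## References

- [Bon20] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *PTRF*, 2020.
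- [Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- [CFP19] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. IHP Probab. Stat.*, 2019.
- [Dir15] S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.
- [EL14] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *GAFA Seminar Notes*, 2014.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*, 2020.
- [EMZ20] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.
- [FSWW26] X. Fang, Z.-Y. Su, J. Wang, X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
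- [GLP23] S. Gupta, J. C. H. Lee, E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497.
- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- [HST26] Hua, Song, Tudose. On Talagrand's convexity conjecture. Preprint, 2026.
- [KC26a] E. M. Khribch, B.-E. Chérief-Abdellatif. Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. arXiv:2609.02398.
- [KC26b] E. M. Khribch, B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
- [LSS22] Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
- [Men16] S. Mendelson. On multiplier processes under weak moment assumptions. arXiv:1601.06523.
- [Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
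- [Spo23] V. Spokoiny. Deviation bounds for the norm of a random vector under exponential moment conditions with applications. arXiv:2309.02302.
- [Tal21] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- [vH25] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
- [Zha18] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *PTRF*, 2018.

## A Useful Results

**Fact A.1 ([vH25]).** *There is an absolute constant $c_*\ge1$ such that $\|u\|_\psi\le K$ implies $\mathbb EF(u)\le\mathbb EF(c_*Kg)$ for every convex $F:\mathbb R^d\to\mathbb R$.*

**Lemma A.2.** *For every norm, $(\mathbb E\|z\|^2)^{1/2}\lesssim[z]\,w$. Moreover, $\|z\|\lesssim\sqrt\ell\,[z]\,w$ with probability at least $1-1/N$.*

*Proof.* Write $z=u+e$ with $\|u\|_\psi+N\|e\|_2\le2[z]$. Recall that $b\le2w$. Fact A.1 and Gaussian concentration give $(\mathbb E\|u\|^q)^{1/q}\lesssim\sqrt q\,[z]\,w$ for $q\ge1$. Also $\|e\|\le2w|e|$. For the first claim take $q=2$. For the second, apply Markov's inequality to $\|u\|^{2\ell}$ and to $|e|^2$. ∎

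**Lemma A.3.** *Let $\mathcal H$ be a Hilbert space with an orthogonal decomposition given by projections $\pi_0,\pi_1,\dots$, and let $T_\rho=\sum_k\rho^k\pi_k$. Let $\|\cdot\|_*$ be a norm within a factor $A\ge3$ of $\|\cdot\|_{\mathcal H}$ in both directions. Suppose $T_\rho$ contracts $\|\cdot\|_*$ for all $\rho\in[0,1]$. Then, for $0\le\epsilon\le1/2$,*
$$\|\pi_1f\|_*\lesssim\log^2\!A\,\|f\|_*,\qquad\|T_\epsilon f-\pi_0f\|_*\lesssim\epsilon\log^2\!A\,\|f\|_* .$$

*Proof.* Assume $\|f\|_*=1$. Choose an integer $1\le D\lesssim\log A$ with $(D+1)2^{-D}A^2\le1$. On $[0,1/2]$, the part of $T_\rho f$ of degree above $D$ and its derivative in $\rho$ both have norm at most 1. The remaining polynomial therefore has norm at most 2. Apply Markov's polynomial inequality after composing with a norming functional. It bounds the derivative of the polynomial by $8D^2$. So $\|\partial_\rho T_\rho f\|_*\le8D^2+1$ on $[0,1/2]$, which gives both claims. ∎

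**Lemma A.4.** *Let $\xi$ be finitely valued, let $f=f(\xi)\in\mathbb R^d$, and let $\rho>0$.*

*(a) If $\|f-\mathbb Ef\|_\psi\le\rho$, then $\|\mathbb E[f\mid W]-\mathbb Ef\|_2^2\le2\rho^2I(\xi;W)$ for every $W$.*

*(b) There is a finitely valued $W$ such that $2\rho^2I(\xi;W)\le\|\mathbb E[f\mid W]-\mathbb Ef\|_2^2$ and, given each value of $W$, the vector $f$ is $\rho$-subgaussian about its conditional mean.*

*Proof.* By the Gibbs variational principle, $f$ is $\rho$-subgaussian about its mean under a law $\nu$ if and only if
$$|\mathbb E_\pi f-\mathbb E_\nu f|^2\le2\rho^2\,\mathrm{KL}(\pi\|\nu)\qquad\text{for all }\pi\ll\nu.\tag{9}$$
Averaging (9) over the conditional laws given $W$ proves (a).

For (b), choose a finitely valued $W$ that maximizes $\|\mathbb E[f\mid W]-\mathbb Ef\|_2^2-2\rho^2I(\xi;W)$. The objective is the average of a continuous function of the conditional law of $\xi$. So the maximum is attained, by Carathéodory's theorem and compactness. Comparison with a constant $W$ gives the information bound.

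Now let $\nu$ be one of the conditional laws and let $\pi\ll\nu$. For small $t>0$, split $\nu=t\pi+(1-t)\nu_t$. This changes the objective by the weight of $\nu$ times
$$t\big(|\mathbb E_\pi f-\mathbb E_\nu f|^2-2\rho^2\,\mathrm{KL}(\pi\|\nu)\big)+O(t^2).$$
Maximality therefore gives (9). ∎

**Lemma A.5.** *Let bounded random matrices $A_i$ and vectors $h_i$ be revealed in turn, where each $h_i\sim\mathcal N(0,I)$ is independent of everything before it, including $A_i$. Put $M=\sum_iA_ih_i$ and $Q=\sum_iA_iA_i^\top$. Obtain $M^*,Q^*$ by stopping just before the first term that would violate $Q^*\preceq qI$. Then, for a fresh $g$, the vector $M^*+(qI-Q^*)^{1/2}g$ is $\mathcal N(0,qI)$ and independent of the initial information. Moreover,*
$$\|M^*\|_\psi\le\sqrt q,\qquad\|M-M^*\|_2^2\le\mathbb E\big[\operatorname{Tr}Q\cdot1_{Q\not\preceq qI}\big].$$

*Proof.* Whether term $i$ is kept is decided before $h_i$ is revealed. Hence $\exp(\langle v,M^*\rangle-v^\top Q^*v/2)$ has mean 1 given the initial information. This proves the Gaussian claim and the subgaussian bound. Orthogonality of the increments gives $\|M-M^*\|_2^2=\mathbb E\operatorname{Tr}(Q-Q^*)$, which proves the last bound. ∎

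**Fact A.6 ([Tro11]).** *Let $X_i$ be symmetric $d\times d$ martingale differences with $\|X_i\|_{\rm op}\le a$ and $\sum_i\mathbb E[X_i^2\mid\text{past}]\preceq vI$ almost surely. Then $\|\sum_iX_i\|_{\rm op}\lesssim\sqrt{vt}+at$ with probability at least $1-2de^{-t}$.*
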